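\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\allowdisplaybreaks
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}
\title{Normalizing the Primal-dual $\varepsilon$-Subgradient Method\\ without Max-consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper asks how much coordination is needed to normalize the distributed primal-dual $\e$-subgradient method. Zhu and Tang avoid assuming bounded subgradients by dividing every update by the largest residual in the network. This takes as many max-consensus rounds per iteration as the diameter of the graph. We first prove that this number is sharp. On every connected graph, any smaller positive number of rounds admits persistent oscillations, and using no round at all fails on a star. Then, we show that the subiteration nevertheless becomes unnecessary once each scalar entry of the primal and dual residuals is normalized separately. The resulting algorithm has a fixed threshold and needs no extra state or message. It converges globally for arbitrary convex scalar costs, and for smooth plus separable vector costs with box constraints and a bounded solution set. We also bound its error under nonvanishing step sizes and inexactness, with constants independent of the nonsmooth terms. An example shows that separability cannot be dropped.

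\section{Introduction}

Subgradient and primal-dual iterations are basic tools for minimizing a sum of private convex functions over a network \cite{nedic,wangelia,lei}. For nonsmooth costs, their analysis usually relies on a bound for the subgradients or for their growth. In centralized optimization one can avoid such bounds by normalizing the step \cite{shor}. In a network, however, the normalizing factor is a global quantity.

Zhu and Tang \cite{zhutang} deal with this difficulty by embedding a max-consensus subiteration in their primal-dual $\e$-subgradient method. All agents then use the same factor, so the usual Euclidean distance estimate survives. The price is that information has to cross the whole graph at every iteration. This raises a natural question: can the subiteration be shortened, or can the agents normalize on their own?

A related subject is local gradient clipping, which is biased for heterogeneous costs. Existing designs use error feedback \cite{clip21}, gradient tracking \cite{mei}, or a bound on the heterogeneity \cite{armacki}, and they assume smooth costs. The locally chosen step sizes in \cite{lin,chen} also require differentiability, and the neighbor-only variant in \cite{chen} assumes bounded iterates. For nonsmooth costs, the recent tamed method in \cite{wu} allows polynomial growth when the problem is unconstrained and each cost is strongly convex. Several of these works treat stochastic or nonconvex problems, which we do not consider. None of them covers the setting of \cite{zhutang}, where the costs are merely convex, may have kinks and arbitrary growth, and come with different constraints.

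In this paper, we answer the question in two parts. We first show that the subiteration of \cite{zhutang} cannot be shortened, because unequal factors can excite a parametric resonance. We then show that it can be deleted if each scalar entry of the primal and dual residuals is divided by its own magnitude whenever that exceeds a fixed threshold. This rule converges in the entire setting of \cite{zhutang}, where the decision variable is scalar, and also for composite vector problems such as the box-constrained LASSO. To the best of our knowledge, it is the first global convergence result for a distributed primal-dual subgradient method with purely local, fixed-threshold normalization and no growth condition on the nonsmooth terms.

The new rule is a form of dual space preconditioning \cite{maddison}. The closest analysis is that of the anisotropic proximal point algorithm \cite{laude}, an implicit method with a bijective preconditioner whose convergence along subsequences rests on a monotonicity property of the residuals. We borrow the idea of measuring the residual, which also underlies the Krasovskii functions in \cite{feijer}. Our iteration is explicit and saturated, so two further ingredients are needed. One is an implicit sequence that stays close to the iterates for all time. The other is a correction that makes the Lyapunov function strictly decreasing. It is inspired by the sum of primal and dual gaps in \cite{hongluo}, but minimizes only along consensus directions.

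Section \ref{sec:pre} collects notation and standard facts, and Section \ref{sec:form} states the problem. The theorems are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Section \ref{sec:con} closes the paper.

\section{Preliminary}\label{sec:pre}

\subsection{Graph Theory}

We write $\|\cdot\|$ for the Euclidean norm and $\col(\cdot)$ for stacked vectors. Let $\G$ be a connected undirected graph on $N\ge2$ nodes with weights $a_{ii'}=a_{i'i}\ge0$. Its Laplacian has entries $l_{ii}=\sum_{i'\ne i}a_{ii'}$ and $l_{ii'}=-a_{ii'}$. Distances in $\G$ count edges, and $\mathrm D(\G)$ is the diameter.

Put $n=Nm$. For $y=\col(y_1,\dots,y_N)\in\R^n$, the index $i$ always refers to a block $y_i\in\R^m$ with entries $y_i^l$, while $j$ refers to one of the $n$ scalar entries of $y$. We denote by $L$ the Kronecker product of the Laplacian with $I_m$. Its kernel consists of the vectors $\one\otimes\tau$ with $\tau\in\R^m$. Hence the seminorm
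\[
\osc(y)=\max_{l,i,i'}|y_i^l-y_{i'}^l|
\]
is equivalent to both $\|Ly\|$ and $(y^\top Ly)^{1/2}$.

\subsection{Convex analysis}

For a closed convex set $X$, let $P_X$ be the projection and $\iota_X$ the indicator function. For convex $f$ and $\e\ge0$, the set $\partial_\e f(x)$ consists of all $g$ with $f(y)\ge f(x)+g^\top(y-x)-\e$ for every $y$. Adding two such inequalities gives
\begin{equation}\label{eq:emon}
(g-g')^\top(x-x')\ge-\e\qquad\text{for } g\in\partial_\e f(x),\ g'\in\partial f(x').
\end{equation}
We use three standard facts about finite convex functions.
\begin{itemize}
\item[(F1)] $\partial_\e(\varphi+\psi)(x)\subset\partial_\e\varphi(x)+\partial_\e\psi(x)$; see \cite[Chapter XI]{hul}.
\item[(F2)] If $\nabla\varphi$ is $\vartheta$-Lipschitz, then $\varphi(y)\le\varphi(x)+\nabla\varphi(x)^\top(y-x)+\frac\vartheta2\|y-x\|^2$ and $\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\vartheta(\nabla\varphi(x)-\nabla\varphi(y))^\top(x-y)$; see \cite[Chapter 18]{bc}. The first inequality implies $\|g-\nabla\varphi(x)\|\le\sqrt{2\vartheta\e}$ for $g\in\partial_\e\varphi(x)$.
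\item[(F3)] If $g\in\partial_\e\psi(x)$, there are $\tilde x$ and $\tilde g\in\partial\psi(\tilde x)$ with $\|\tilde x-x\|\le\sqrt\e$ and $\|\tilde g-g\|\le\sqrt\e$; see \cite{br}.
\end{itemize}

\section{Problem Formulation}\label{sec:form}

Consider $N$ agents that cooperate to solve
\begin{equation}\label{eq:problem}
\min\ \sum_{i=1}^Nf_i(\tau)\qquad\text{s.t.}\quad\tau\in X\triangleq\bigcap_{i=1}^NX_i\subset\R^m,
\end{equation}
where only agent $i$ knows $f_i$ and $X_i$. Let $f^*$ be the optimal value and $\mathcal X^*$ the solution set.

\begin{ass}\label{ass:convex}
Each $X_i$ is a product of closed intervals, possibly unbounded, and
\[
f_i(\tau)=\varphi_i(\tau)+\sum_{l=1}^m\psi_{il}(\tau^l),
\]
where $\varphi_i$ is convex with $\vartheta$-Lipschitz gradient and each $\psi_{il}\colon\R\to\R$ is convex. The sets $\mathrm{int}\,X$ and $\mathcal X^*$ are nonempty.
\end{ass}

\begin{ass}\label{ass:graph}
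The agents communicate over a connected undirected graph $\G$.
\end{ass}

For $m=1$ and $\varphi_i=0$, these are the standing assumptions of \cite{zhutang}. The agents need not know the decomposition of $f_i$. At time $k$, agent $i$ holds $x_i(k)\in X_i$ and $v_i(k)\in\R^m$, and receives an arbitrary $g_i(k)\in\partial_{\e_k}f_i(x_i(k))$. From its neighbors it obtains $\hat x_i=(Lx)_i$ and $\hat v_i=(Lv)_i$. We write $z=\col(x,v)$.

Let $\psi_j$ and $I_j$ be the function and the interval attached to entry $j$. Set $\tilde X=\prod_jI_j$ and $F_j=\psi_j+\iota_{I_j}$. The augmented Lagrangian is
\begin{gather*}
\Phi(x,v)=F(x)+S(x)+v^\top Lx,\\
F(x)=\sum_{j=1}^nF_j(x_j),\qquad S(x)=\sum_{i=1}^N\varphi_i(x_i)+\tfrac12x^\top Lx .
\end{gather*}
Its saddle points form the zero set $Z^*$ of the maximal monotone operator
\[
T(x,v)=\big(\partial F(x)+\nabla S(x)+Lv\big)\times\{-Lx\}.
\]
Since $\mathrm{int}\,X\neq\emptyset$, we have $Z^*=(\one\otimes\mathcal X^*)\times\mathcal V^*$ with a nonempty set $\mathcal V^*=\mathcal V^*+\ker L$.

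Given $c>0$ and an integer $D\ge1$, the normalized algorithm of \cite{zhutang} is
\begin{equation}\label{alg:max}
\begin{split}
x_i(k+1)&=P_{X_i}\big[x_i(k)-\alpha_k\gamma_i(k)(g_i(k)+\hat x_i(k)+\hat v_i(k))\big],\\
v_i(k+1)&=v_i(k)+\alpha_k\gamma_i(k)\hat x_i(k).
\end{split}
\end{equation}
Here $1/\gamma_i$ is the maximum of $c$ and the norms of the residuals $T^{i'}=\col(g_{i'}+\hat x_{i'}+\hat v_{i'},-\hat x_{i'})$ of all agents $i'$ within distance $D-1$ of $i$. Computing it takes $D-1$ rounds of max-consensus. Corollary 1 of \cite{zhutang} proves optimal consensus when $D\ge\mathrm D(\G)+1$ and the parameters $\alpha_k>0$, $\e_k$ satisfy
\begin{equation}\label{eq:step}
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\sum_k\alpha_k\e_k<\infty .
\end{equation}
Our aim is to decide whether a smaller $D$ suffices, and whether some normalization works with no subiteration.

Replacing $z,\alpha_k,\e_k,X_i,f_i$ by $z/c$, $\alpha_k/c$, $\e_k/c^2$, $X_i/c$, $f_i(c\,\cdot)/c^2$ changes the threshold to $1$, both in \eqref{alg:max} and in the algorithm proposed below. We therefore take $c=1$ throughout.

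\section{Main Result}\label{sec:main}

We start with the negative answer. An agent resting at a kink may receive subgradients of varying size, and so modulate the gains of only a part of the network. The next theorem turns this into a parametric resonance of the kind known from Hill's equation \cite{hill}.

\begin{theorem}\label{thm:neg}
Let $m=1$, and suppose that either
\begin{itemize}
\item[a)] $\G$ is any connected weighted graph and $2\le D\le\mathrm D(\G)$, or
\item[b)] $\G$ is the star with $15$ leaves and unit weights, and $D=1$.
\end{itemize}
Then there is a problem satisfying Assumption \ref{ass:convex}, with Lipschitz costs and a unique solution, that has the following property. For all parameters satisfying \eqref{eq:step}, there are an initial state and exact subgradients for which algorithm \eqref{alg:max} gives, with a suitable numbering of the agents,
\[
x_1(k)\equiv0,\qquad\liminf_{k\to\infty}x_2(k)<0<\limsup_{k\to\infty}x_2(k).
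\]
\end{theorem}

\pb In case a), choose agents $1$ and $3$ at distance $D$, and let $2$ be the neighbor of $3$ on a shortest path between them. Call agent $2$ free. In case b), let $1$ be the center and call all leaves free. Put $f_i=0$ for free agents and $f_i=M|\cdot|$ for the others, with $M>0$ fixed below. Put $X_1=[0,\infty)$ and $X_i=\R$ for $i\ne1$. The unique solution is $0$.

Let $B$ be the set of agents within distance $D-1$ of agent $1$. For $\theta\in(0,1)$, set $\gamma_i=\theta$ on $B$ and $\gamma_i=1$ elsewhere. We work in the linear space of states in which the free agents share the same $(x_i,v_i)$ and all other agents have $x_i=0$. On this space consider
\begin{equation}\label{eq:linear}
\dot x_i=-\gamma_i(\hat x_i+\hat v_i)\quad(i\text{ free}),\qquad\dot v_i=\gamma_i\hat x_i\quad(\text{all }i).
\end{equation}
With $q=\hat v_2/l_{22}$ and the new time $s$ given by $ds/dt=\gamma_2l_{22}$, we obtain
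\begin{equation}\label{eq:hill}
\frac{dx_2}{ds}=-x_2-q,\qquad\frac{dq}{ds}=H(\theta)x_2 .
\end{equation}
In case b), $H(\theta)=1+15\theta$. In case a),
\[
H(\theta)=\frac1{l_{22}^2}\Big(\sum_{i\in B}l_{2i}^2+\frac1\theta\sum_{i\notin B}l_{2i}^2\Big),
\]
where $H(1)\le2$ and the second sum is positive because $3\notin B$. In both cases $H'\ne0$ and $H((0,1))\supset(2,16)$.

Direct differentiation shows that $\chi(s)=e^{-(\sin6s)/12}\sin3s$ solves $\chi''+\chi'+\kappa\chi=0$ with
\begin{equation}\label{eq:kappa}
\kappa(s)=9-6\sin6s+\tfrac12\cos6s-\tfrac14\cos^26s\in\big[\tfrac94,\tfrac{61}4\big].
\end{equation}
Choose $\theta=H^{-1}(\kappa(s))$ and $M=1+1/\min\theta$. Then \eqref{eq:linear} becomes $\dot z=A(t)z$ with $A$ smooth and periodic. Since $\chi(s+\pi/3)=-\chi(s)$, system \eqref{eq:hill} has the Floquet multiplier $-1$. By Liouville's formula the other one is $-e^{-\pi/3}$. All states with $x_2=q=0$ are equilibria. Hence the monodromy matrix of \eqref{eq:linear} is diagonalizable with eigenvalues $1$, $-1$ and $-e^{-\pi/3}$. It follows that the transition matrices $\Pi(t,t')$ are uniformly bounded for $t\ge t'$, and that there is a bounded solution $\bar z$ with $\bar x_2(t)=\chi(s(t))$.

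Let $t_k=\sum_{\nu<k}\alpha_\nu$ and consider
\begin{equation}\label{eq:euler}
z(k+1)=(I+\alpha_kA(t_k))z(k).
\end{equation}
Each of these matrices is invertible. Indeed, it fixes the states with $x_2=q=0$, and acts on $(x_2,q)$ with determinant $1-\beta+\kappa\beta^2>0$, where $\beta=\alpha_k\gamma_2l_{22}$. For any $k_0$ we can thus choose $z(1)$ with $z(k_0)=\bar z(t_{k_0})$. Since $I+\alpha_kA(t_k)=\Pi(t_{k+1},t_k)+O(\alpha_k^2)$, the errors $e_k=\|z(k)-\bar z(t_k)\|$ satisfy
\[
e_k\le C_A\sum_{\nu=k_0}^{k-1}\alpha_\nu^2(1+e_\nu),\qquad k\ge k_0,
\]
with $C_A$ independent of $k_0$. So $\sup_{k\ge k_0}e_k$ is as small as we wish when $k_0$ is large. As $t_k\to\infty$ and $\alpha_k\to0$, we get a bounded solution of \eqref{eq:euler} with $\liminf x_2(k)<0<\limsup x_2(k)$. Rescale it so that $|\hat x_i(k)|,|\hat v_i(k)|\le1/3$ for all $i$ and $k$.

It remains to realize this sequence by \eqref{alg:max}. Let $\theta_k$ be the value of $\theta$ at time $t_k$. Take
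\[
g_1=\big(\theta_k^{-2}-\hat x_1^2\big)^{1/2}-\hat x_1-\hat v_1,
\]
take $g_i=0$ for free agents, and take $g_i=-\hat x_i-\hat v_i$ for the rest. These are exact subgradients by the choice of $M$. The projection keeps $x_1$ at $0$, and the other non-free agents have zero primal residual. Finally, $\|T^1\|=1/\theta_k>1$ and $\|T^i\|<1$ for $i\ne1$. Thus the gains in \eqref{alg:max} are the prescribed ones.
\pe

\begin{remark}
Together with \cite[Corollary 1]{zhutang}, Theorem \ref{thm:neg} shows that for every connected graph and every $D\ge2$, algorithm \eqref{alg:max} is guaranteed to reach optimal consensus if and only if $D\ge\mathrm D(\G)+1$. The subgradients in the example are bounded, so the unnormalized method solves it by \cite[Theorem 2]{zhutang}. The failure is caused by the normalization itself.
\end{remark}

In this construction, a large primal residual alters the gain of a dual update. This suggests letting every scalar entry determine only its own gain. Let $\sigma(s)=s/\max\{1,|s|\}$, applied to vectors entry by entry. We propose the following algorithm:
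\begin{equation}\label{alg:new}
\begin{split}
x_i(k+1)&=P_{X_i}\big[x_i(k)-\alpha_k\,\sigma(g_i(k)+\hat x_i(k)+\hat v_i(k))\big],\\
v_i(k+1)&=v_i(k)+\alpha_k\,\sigma(\hat x_i(k)).
\end{split}
\end{equation}
No entry moves by more than $\alpha_k$, and there is no subiteration. Since the gains differ from entry to entry, the bilinear terms no longer cancel in the expansion of $\|z(k+1)-z^*\|^2$. We replace that estimate by three lemmas.

From now on, $C,C_0,C_1,\dots$ are positive constants that depend only on $L$, $m$ and $\vartheta$, and $C$ may change from line to line. Within one step we drop the argument $k$ and mark values at time $k+1$ by the superscript $+$.

The first lemma compares \eqref{alg:new} with a perturbed implicit iteration. For $y\in\tilde X$ and $\xi\in\partial F(y)$, write
\[
u=\nabla S(y)+Lv,\qquad r=\xi+u,\qquad p=Ly .
\]
A sequence $(y(k),v(k),\xi(k))_{k\ge k_0}$ with $\xi(k)\in\partial F(y(k))$ is called a \emph{$\delta$-trajectory} if, at each step, $\alpha\le\delta$ and
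\begin{equation}\label{eq:implicit}
y^+=y-\alpha\,\sigma(r^++\zeta),\qquad v^+=v+\alpha\,\sigma(p^++\zeta')
\end{equation}
for some $\zeta,\zeta'$ with $\|\zeta\|_\infty,\|\zeta'\|_\infty\le\delta$.

\begin{lemma}\label{lem:shadow}
Let Assumptions \ref{ass:convex}--\ref{ass:graph} hold, and let $\rho>0$ and $k_0$ satisfy
\[
\sup_{k\ge k_0}\alpha_k\le\rho,\qquad\sum_{k\ge k_0:\ \e_k>\rho^2}\alpha_k\le\rho .
\]
For every run of \eqref{alg:new} and every $\xi(k_0)\in\partial F(x(k_0))$, there is a $C_0\rho$-trajectory with the same $v(k)$ such that $y(k_0)=x(k_0)$ and $\|y(k)-x(k)\|_\infty\le4\rho$ for all $k\ge k_0$.
\end{lemma}

\pb By (F1), the stacked vector $g$ splits as
\begin{equation}\label{eq:split}
g=g^\varphi+g^\psi,\qquad g_i^\varphi\in\partial_\e\varphi_i(x_i),\qquad g_j^\psi\in\partial_\e\psi_j(x_j).
\end{equation}
If $\e\le\rho^2$, then (F2) and (F3) allow us to write $g+Lx+Lv=\tilde\xi+w$, where
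\[
\tilde\xi_j\in\partial\psi_j(\tilde x_j),\qquad|\tilde x_j-x_j|\le\rho,\qquad\|w-\nabla S(x)-Lv\|_\infty\le C\rho .
\]
If $\e>\rho^2$, simply put $w=\nabla S(x)+Lv$. In either case, let $y_j^+$ minimize $F_j(s)+w_js+(s-y_j)^2/(2\alpha)$ over $|s-y_j|\le\alpha$. Since $y_j\in I_j$ is interior to this interval, the optimality condition gives $\xi^+\in\partial F(y^+)$ with
\[
y^+=y-\alpha\,\sigma(\xi^++w).
\]

We claim that $\e\le\rho^2$ implies
\begin{equation}\label{eq:compare}
|x_j^+-y_j^+|\le\max\{|x_j-y_j|,\,2\rho\}.
\end{equation}
By symmetry, suppose $x_j^+-y_j^+>2\rho$. Then $\tilde x_j\ge x_j^+-2\rho>y_j^+$. As $y_j^+$ is not the right endpoint of $I_j$, the number $\xi_j^+$ is at most the right derivative of $\psi_j$ at $y_j^+$. Hence $\xi_j^+\le\tilde\xi_j$. As $x_j^+$ is not the left endpoint of $I_j$, the projection has not increased this entry. Therefore
\[
x_j^+\le x_j-\alpha\sigma(\tilde\xi_j+w_j)\le x_j-\alpha\sigma(\xi_j^++w_j)=x_j-y_j+y_j^+,
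\]
which proves \eqref{eq:compare}.

A step with $\e>\rho^2$ increases $\|x-y\|_\infty$ by at most $2\alpha$. Thus $\|x(k)-y(k)\|_\infty\le4\rho$ for all $k\ge k_0$. Finally, \eqref{eq:implicit} holds with $\zeta=w-\nabla S(y^+)-Lv^+$ and $\zeta'=L(x-y^+)$. Both are bounded by $C_0\rho$ for a suitable $C_0\ge1$.
\pe

Next we construct the correction term of the Lyapunov function. Fix a cube $\Omega=[-\ell,\ell]^n$ that meets $\one\otimes X$. Its only role is to make the minima below exist, and no estimate will depend on $\ell$. For $u\in\R^n$ and $y\in\tilde X\cap\Omega$, define
\begin{gather*}
F^u(\cdot)=F(\cdot)+u^\top(\cdot)+\iota_\Omega(\cdot),\qquad\mu(y,u)=\min_{\tau\in\R^m}F^u(y+\one\otimes\tau),\\
\Gamma(y,u)=\min_{\tau\in\R^m}F^u(\one\otimes\tau)-\mu(y,u).
\end{gather*}

\begin{lemma}\label{lem:gap}
Let Assumption \ref{ass:convex} hold. For $y,y'\in\tilde X\cap\Omega$ and $u,u',b\in\R^n$:
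\begin{itemize}
\item[1)] $\Gamma(y,u+Lb)=\Gamma(y,u)-b^\top Ly$;
\item[2)] there is $\tau\in X$ with $\|y-\one\otimes\tau\|_\infty\le\osc(y)$ and $F^u(\one\otimes\tau)\le F^u(y)+\Gamma(y,u)$;
\item[3)] $\Gamma(y,u')\le\Gamma(y,u)+\osc(y)\|u'-u\|_1$;
\item[4)] if $r-u\in\partial F(y)$, then $\Gamma(y',u)\le\Gamma(y,u)+\|r\|_1\osc(y'-y)$.
\end{itemize}
\end{lemma}

\pb Item 1) follows from $L(\one\otimes\tau)=0$.

For item 2), let $\hat\tau$ minimize $F^u(\one\otimes\cdot)$, and let $\tau^l$ be the projection of $\hat\tau^l$ onto $[\min_iy_i^l,\max_iy_i^l]$. Then $\tau^l$ lies between $\hat\tau^l$ and $y_i^l$ for every $i$. A convex function $\phi$ of one variable satisfies $\phi(t)+\phi(s+s'-t)\le\phi(s)+\phi(s')$ whenever $t$ lies between $s$ and $s'$. Since $F^u$ is separable, summation over the entries gives
\[
F^u(\one\otimes\tau)+F^u(y+\one\otimes(\hat\tau-\tau))\le F^u(\one\otimes\hat\tau)+F^u(y).
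\]
The second term is at least $\mu(y,u)$, which proves 2).

For item 3), let $\hat y\in y+\ker L$ attain $\mu(y,u')$. Apply 2) to $(\hat y,u)$, noting that $\Gamma$ and $\osc$ are unchanged by this shift. We get
\[
\Gamma(y,u')\le F^{u'}(\one\otimes\tau)-F^{u'}(\hat y)\le\Gamma(y,u)+(u'-u)^\top(\one\otimes\tau-\hat y),
\]
and 3) follows.

For item 4), let $\hat y\in y'+\ker L$ attain $\mu(y',u)$ and put $w=\hat y-y$. Let $\tau^l$ be the projection of $0$ onto $[\min_iw_i^l,\max_iw_i^l]$. Each entry of $y+\one\otimes\tau$ lies between the corresponding entries of $y$ and $\hat y$. Each summand of $F^{u-r}$ is convex and minimal at the corresponding entry of $y$. Hence $F^{u-r}(y+\one\otimes\tau)\le F^{u-r}(\hat y)$, and so
\[
\mu(y,u)\le\mu(y',u)+r^\top(\one\otimes\tau-w)\le\mu(y',u)+\|r\|_1\osc(w).
\]
Since $\osc(w)=\osc(y'-y)$, this is 4).
\pe

We can now prove the key estimate. Along a $\delta$-trajectory, let
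\[
R=\|\col(r,p)\|,\qquad E=\min\{R,R^2\},\qquad d=\dist(\col(y,v),Z^*).
\]

\begin{lemma}\label{lem:key}
Let Assumptions \ref{ass:convex}--\ref{ass:graph} hold. There is $\delta_0\in(0,1]$, depending only on $L,m,\vartheta$, such that every $\delta$-trajectory with $\delta\le\delta_0$ satisfies, for $k_0\le k_1\le k_2$,
\begin{equation}\label{eq:key}
E(k_2)+\sum_{k=k_1}^{k_2-1}\alpha_k\big(E(k)-C_1\delta^2\big)\le C_1\big(R(k_1)^2+R(k_1)d(k_1)+\delta^2\big).
\end{equation}
\end{lemma}

\pb Let $z^*=\col(x^*,v^*)\in Z^*$ attain $d(k_1)$. Choose $\Omega$ to contain $x^*$ and $y(k_1),\dots,y(k_2)$. Let $h$ be the convex function with $h(0)=0$ and $h'(s)=\sigma(s-P_{[-\delta,\delta]}[s])$, and put
\[
V=\sum_{j=1}^n\big(h(r_j)+h(p_j)\big).
\]
With $t=\max\{|s|-\delta,0\}$, we have $\frac12\min\{t,t^2\}\le h(s)\le\min\{t,t^2\}$ and $h'(s)^2\le2h(s)$. Considering the largest entry of $\col(r,p)$, we obtain
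\begin{equation}\label{eq:equiv}
E\le C(V+\delta^2),\qquad R^2\le C(V+V^2+\delta^2),\qquad V+V^2\le CR^2 .
\end{equation}

\emph{Step 1: the increment of $V$.} Write \eqref{eq:implicit} as $y^+=y-\alpha a$ and $v^+=v+\alpha b$. Set
\[
e=\frac{\nabla S(y)-\nabla S(y^+)}\alpha,\qquad Q=a^\top e,\qquad U=V+V^+ .
\]
Convexity of the $\varphi_i$ gives $Q\ge a^\top La$, and (F2) applied to $S$ gives $\|e\|^2\le CQ$. Thus
\begin{equation}\label{eq:Q}
\|e\|+\|La\|+\osc(a)\le C\sqrt Q .
\end{equation}
Let $\hat a=h'(r^+)$ and $\hat b=h'(p^+)$, entry by entry. Then $\|\hat a-a\|_\infty,\|\hat b-b\|_\infty\le2\delta$. If $\hat a_j\ne0$, then $|r_j^+|>\delta\ge|\zeta_j|$, so $a_j$ is nonzero and has the sign of $\hat a_j$. Monotonicity of $\partial F_j$ gives $a_j(\xi_j^+-\xi_j)\le0$. Therefore $\hat a^\top(\xi^+-\xi)\le0$, however large the jump of $\xi$ may be.

Now $r^+-r=\xi^+-\xi-\alpha e+\alpha Lb$ and $p^+-p=-\alpha La$. By convexity of $h$, symmetry of $L$, and \eqref{eq:Q},
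\begin{align}
V^+-V&\le\hat a^\top(r^+-r)+\hat b^\top(p^+-p)\nonumber\\
&\le\alpha\big[-Q+(a-\hat a)^\top e+(\hat a-a)^\top Lb+(b-\hat b)^\top La\big]\nonumber\\
&\le\alpha\big[-\tfrac12Q+C\beta\big],\qquad\text{where }\beta=\delta(\delta+\|b\|).\label{eq:V}
\end{align}
Since $\|b\|\le C\min\{1,\delta+\sqrt{V^+}\}$, we also have
\begin{equation}\label{eq:beta}
(1+U)\beta\le C(\delta^2+\delta\sqrt U+\delta U).
\end{equation}

\emph{Step 2: the increment of the correction.} Define
\[
\Psi=\Phi(y,v)-f^*+2\Gamma(y,u).
\]
Since $r^+$ is a subgradient of $\Phi(\cdot,v^+)$ at $y^+$,
\[
\Phi(y^+,v^+)-\Phi(y,v)\le-\alpha a^\top r^++\alpha b^\top p=\alpha\big[-a^\top r^++b^\top p^++\alpha b^\top La\big].
\]
Since $u^+=u-\alpha e+\alpha Lb$, items 1), 3) and 4) of Lemma \ref{lem:gap}, used in this order, give
\[
\Gamma(y^+,u^+)-\Gamma(y,u)\le\alpha\big[-b^\top p^++\osc(y^+)\|e\|_1+\|r\|_1\osc(a)\big].
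\]
Combining these bounds with \eqref{eq:Q} and $\alpha\le\delta$ yields
\[
\Psi^+-\Psi\le\alpha\big[-a^\top r^+-b^\top p^++C(\delta+R+R^+)\sqrt Q\,\big].
\]
For scalars $s$ and $|\zeta|\le\delta$, we have $s\sigma(s+\zeta)\ge sh'(s)\ge h(s)$ if $|s|>\delta$. Otherwise $h(s)=0$ and $s\sigma(s+\zeta)\ge-2\delta^2$. Hence $a^\top r^++b^\top p^+\ge V^+-C\delta^2$. Moreover, \eqref{eq:equiv} gives $R+R^+\le C(\delta+\sqrt{U(1+U)})$. By Young's inequality,
\begin{equation}\label{eq:Psi}
\Psi^+-\Psi\le\alpha\big[-V^++\tfrac18U+C_2(1+U)Q+C\delta^2\big].
\end{equation}

\emph{Step 3: the size of the correction.} Take $\tau$ from item 2) of Lemma \ref{lem:gap}. Applying (F2) to $S(\cdot)+v^\top L(\cdot)$, whose gradient at $y$ is $u$, we get
\begin{align*}
f^*\le\Phi(\one\otimes\tau,v)&\le\Phi(y,v)+F^u(\one\otimes\tau)-F^u(y)+C\osc(y)^2\\
&\le\Phi(y,v)+\Gamma(y,u)+CR^2 .
\end{align*}
Since $\Gamma(x^*,u)=0$, item 4) with $y'=x^*$ gives $\Gamma(y,u)\ge-CR^2$. Adding the two estimates and using \eqref{eq:equiv},
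\begin{equation}\label{eq:lower}
\Psi\ge-C_3(V+V^2+\delta^2).
\end{equation}
For an upper bound, note that $\Phi(x^*,v)=f^*$, so $\Phi(y,v)-f^*\le r^\top(y-x^*)$. With $u^*=\nabla S(x^*)+Lv^*$, the consensus vector $x^*$ minimizes $F^{u^*}$, and hence $\Gamma(y,u^*)\le0$. Item 3) then gives $\Gamma(y,u)\le\osc(y)\|u-u^*\|_1$. Therefore
\begin{equation}\label{eq:upper}
\Psi(k_1)\le CR(k_1)d(k_1).
\end{equation}

\emph{Step 4: the Lyapunov function.} Let $C_4=\max\{2C_2,C_3\}$ and
\[
W=\Psi+C_4(V+V^2)+\tfrac12V .
\]
The increment of $V+V^2$ equals $(1+U)(V^+-V)$. By \eqref{eq:V}, its contribution to $W^+-W$ absorbs the term $C_2(1+U)Q$ in \eqref{eq:Psi}. Since $\alpha\le1$, inequality \eqref{eq:V} also gives $(1-\alpha)(V^+-V)\le C\alpha\beta$, that is, $V^+-V\le\alpha(V^+-V)+C\alpha\beta$. We use this for the last term of $W$. With \eqref{eq:beta}, we arrive at
\begin{align*}
W^+-W&\le\alpha\big[-V^++\tfrac18U+\tfrac12(V^+-V)+C(\delta^2+\delta\sqrt U+\delta U)\big]\\
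&=\alpha\big[-\tfrac38U+C(\delta^2+\delta\sqrt U+\delta U)\big]\le\alpha\big[-\tfrac14V+C\delta^2\big],
\end{align*}
provided $\delta_0$ is small enough. By \eqref{eq:lower}, $W(k_2)\ge\frac12V(k_2)-C_3\delta^2$. By \eqref{eq:equiv} and \eqref{eq:upper}, $W(k_1)\le C(R(k_1)^2+R(k_1)d(k_1))$. Summing from $k_1$ to $k_2-1$ and using $E\le C(V+\delta^2)$ proves \eqref{eq:key}.
\pe

We first apply these lemmas when the step sizes and errors are small but need not vanish. Define
\[
\res(z)=\inf_{w\in T(z)}\|w\|,\qquad\res_\rho(x,v)=\inf_{\|y-x\|_\infty\le4\rho}\res(y,v).
\]
A nearby point is allowed in $\res_\rho$ because, for nonsmooth costs, $\res$ can stay large arbitrarily close to a saddle point.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:convex}--\ref{ass:graph} hold. There are $\rho_0,C>0$, depending only on $L,m,\vartheta$, with the following property. If $\rho\le\rho_0$, and $\alpha_k\le\rho$ and $\e_k\le\rho^2$ for all $k$, then every run of \eqref{alg:new} satisfies, for all $K\ge1$,
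\[
\frac{\sum_{k=1}^K\alpha_k\min\{\Delta_k,\Delta_k^2\}}{\sum_{k=1}^K\alpha_k}\le C\rho^2+C\,\frac{R_1^2+R_1d_1+\rho^2}{\sum_{k=1}^K\alpha_k},
\]
where $\Delta_k=\res_\rho(z(k))$, $R_1=\res(z(1))$ and $d_1=\dist(z(1),Z^*)$.
\end{theorem}

\pb Put $\rho_0=\delta_0/C_0$. Apply Lemma \ref{lem:shadow} with $k_0=1$, choosing $\xi(1)$ so that $R(1)=R_1$. Then $\Delta_k\le R(k)$, and \eqref{eq:key} with $k_1=1$ and $k_2=K+1$ gives the claim.
\pe

\begin{remark}
The admissible step size and the error floor depend neither on the initial state nor on the functions $\psi_{il}$ and the constraints. For $m=1$, they depend on the graph alone. If $K$ is large, $\alpha_k=\rho=K^{-1/3}$ and $\e_k\le\rho^2$, then one of the first $K$ iterates lies within $O(K^{-1/3})$ of a point with residual $O(K^{-1/3})$. We do not claim that this order is optimal.
\end{remark}

The same estimate controls the whole sequence and leads to exact solvability.

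\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:convex}--\ref{ass:graph} hold, let $m=1$ or $\mathcal X^*$ be bounded, and let $\sum_k\alpha_k=\infty$. Then algorithm \eqref{alg:new} has the following properties for every initial state and every choice of $\e_k$-subgradients.
\begin{itemize}
\item[1)] For each $\eta>0$ there is $\rho>0$, depending only on $\eta$, the graph and the problem, such that $\limsup_k\dist(z(k),Z^*)\le\eta$ whenever $\limsup_k\alpha_k<\rho$ and $\sum_{k:\,\e_k>\rho^2}\alpha_k<\infty$.
\item[2)] If $\alpha_k\to0$, and either $\e_k\to0$ or $\sum_k\alpha_k\e_k<\infty$, then $\dist(z(k),Z^*)\to0$. In particular, $x_i(k)-x_{i'}(k)\to0$ for all $i,i'$, and $\sum_if_i(x_i(k))\to f^*$.
\item[3)] Under condition \eqref{eq:step}, $z(k)$ converges to a point of $Z^*$. Thus all $x_i(k)$ converge to the same solution of \eqref{eq:problem}.
\end{itemize}
\end{theorem}

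\pb We first show that
\begin{equation}\label{eq:omega}
\omega(t)\triangleq\sup\{\dist(z,Z^*):\res(z)\le t\}\to0\qquad\text{as }t\to0 .
\end{equation}
Let $w_s\in T(z_s)$ with $w_s\to0$ and $z_s=\col(y_s,v_s)$. We may assume that $v_s$ lies in the range of $L$. Suppose that $m=1$ and $\mathcal X^*\supset[t_0,\infty)$. Then each $f_i$ is affine on this half-line, because their sum is constant there. If all entries of $y_s$ exceed $t_0+1$, shift $y_s$ along $\one$ until the smallest equals $t_0+1$. This changes neither $T(z_s)$ nor $\dist(z_s,Z^*)$. Proceed symmetrically if $\mathcal X^*$ is unbounded below. Since $T$ has a closed graph, it now suffices to prove that $\{z_s\}$ is bounded.

Otherwise, $\|z_s\|\to\infty$ and $z_s/\|z_s\|\to\bar z=\col(\bar y,\bar v)$ along a subsequence. For any $w\in T(z)$, dividing $(w_s-w)^\top(z_s-z)\ge0$ by $\|z_s\|$ gives $w^\top\bar z\le0$. Hence $-w^\top(z^*+t\bar z-z)\ge0$ for $z^*\in Z^*$ and $t\ge0$, and maximality yields $z^*+t\bar z\in Z^*$. Fix $\tau\in\mathrm{int}\,X$. For all $v^*\in\mathcal V^*$ and all $e$ in a small ball about $0$,
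\[
f^*\le\Phi(\one\otimes\tau+e,v^*)\le\mathrm{const}+e^\top Lv^* .
\]
Thus $L\mathcal V^*$ is bounded, which forces $\bar v=0$. So $\bar y=\one\otimes\bar\tau$, where $\bar\tau\ne0$ is a recession direction of $\mathcal X^*$. This is impossible if $\mathcal X^*$ is bounded. If $m=1$, it contradicts the shifts made above. This proves \eqref{eq:omega}.

For item 1), apply Lemma \ref{lem:shadow} with a large $k_0$, and put $\delta=C_0\rho$, where $\rho$ is small. Let $J$ be the set of $k\ge k_0$ with $E(k)\le2C_1\delta^2$. It is nonempty by \eqref{eq:key} and $\sum_k\alpha_k=\infty$. Given $k_2\ge\min J$, let $k_1$ be the last element of $J$ not exceeding $k_2$. For small $\rho$, we have $R(k_1)\le C\delta$ and $d(k_1)\le\omega(C\delta)\le1$. In the sum in \eqref{eq:key}, the terms with $k>k_1$ are nonnegative and the term with $k=k_1$ is at least $-C_1\delta^2$. Therefore $E(k_2)\le C\delta$, and so $R(k_2)\le C\sqrt\delta$. It follows that
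\[
\limsup_{k\to\infty}\dist(z(k),Z^*)\le4\sqrt n\,\rho+\omega(C\sqrt\rho).
\]
By \eqref{eq:omega}, this is at most $\eta$ when $\rho$ is small.

In item 2), the hypotheses of item 1) hold for every $\rho>0$, so the distance tends to zero. The values converge because each $f_i$ is Lipschitz on the unit neighborhood of $\mathcal X^*$. Indeed, either $\mathcal X^*$ is compact, or $m=1$ and $f_i$ is affine along each unbounded end of $\mathcal X^*$.

For item 3), we claim that there is $\rho_1\in(0,1]$ such that, for every $z^*\in Z^*$,
\begin{equation}\label{eq:fejer}
\|z-z^*\|\le\rho_1\quad\Longrightarrow\quad\|z^+-z^*\|^2\le\|z-z^*\|^2+C(\alpha\e+\alpha^2).
\end{equation}
Use \eqref{eq:split}, and set $w=g^\varphi+Lx+Lv$ and $u^*=\nabla S(x^*)+Lv^*$. By (F2), we can choose $\rho_1$, depending only on $L,m,\vartheta$, so that $\|z-z^*\|\le\rho_1$ and $\e\le\rho_1^2$ imply $\|Lx\|_\infty\le1$ and $\|w-u^*\|_\infty\le1$. In that case $\sigma(Lx)=Lx$. Since $\sigma$ is nondecreasing and $1$-Lipschitz, we also have
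\[
\sigma(g_j^\psi+w_j)=w_j-u_j^*+\theta_j(g_j^\psi+u_j^*)\qquad\text{for some }\theta_j\in[0,1].
\]
As $-u_j^*\in\partial F_j(x_j^*)$ and $g_j^\psi\in\partial_\e F_j(x_j)$, inequality \eqref{eq:emon} gives
\begin{align*}
&(x-x^*)^\top\sigma(g^\psi+w)-(v-v^*)^\top\sigma(Lx)\\
&\quad=\sum_i(x_i-x_i^*)^\top(g_i^\varphi-\nabla\varphi_i(x_i^*))+x^\top Lx+\sum_j\theta_j(x_j-x_j^*)(g_j^\psi+u_j^*)\\
&\quad\ge-(N+n)\e .
\end{align*}
Nonexpansiveness of the projection and $|\sigma|\le1$ now yield \eqref{eq:fejer}. If instead $\e>\rho_1^2$, then \eqref{eq:fejer} follows from $\|z^+-z\|\le\sqrt{2n}\,\alpha$ and $\alpha\le\alpha\e/\rho_1^2$.

Let $0<\eta\le\rho_1$. By item 2) and \eqref{eq:step}, there are $K$ and $z^*\in Z^*$ with
\[
\|z(K)-z^*\|^2+C\sum_{k\ge K}(\alpha_k\e_k+\alpha_k^2)\le\eta^2 .
\]
Induction with \eqref{eq:fejer} gives $\|z(k)-z^*\|\le\eta$ for all $k\ge K$. Hence $\{z(k)\}$ is a Cauchy sequence, and its limit belongs to the closed set $Z^*$.
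\pe

\begin{remark}
For $m=1$, item 3) gives all conclusions of \cite[Corollary 1]{zhutang} under the same hypotheses, without the subiteration or any knowledge of the diameter. Item 2) shows that optimal consensus needs neither $\sum_k\alpha_k^2<\infty$ nor $\sum_k\alpha_k\e_k<\infty$. For the primal distributed subgradient method, square summability was removed in \cite{wangren}. Unlike the analysis in \cite{clip21}, ours does not involve the clipping switching off. At a kink it may remain active forever.
\end{remark}

\section{Examples}\label{sec:ex}

We illustrate the results by three examples that can be checked by hand.

First, take the four-agent graph used in \cite{zhutang}, with unit weights on the edges $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{3,4\}$. Its diameter is $2$, so algorithm \eqref{alg:max} is valid for $D\ge3$. For $D=2$, the construction of Theorem \ref{thm:neg} applies with $B=\{1,2,3\}$ and agent $3$ as the free agent. We find
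\[
H(\theta)=\frac{11}9+\frac1{9\theta},\qquad\frac1\theta=9\kappa-11<127,
\]
with $\kappa$ from \eqref{eq:kappa}. Thus, for $f_3=0$, $f_1=f_2=f_4=128|\cdot|$ and the single constraint $X_1=[0,\infty)$, the estimate of agent $3$ can oscillate forever. Under \eqref{alg:new} with the same step sizes, all estimates converge to $0$ by Theorem \ref{thm:main}.

Next, consider the vector LASSO costs $f_i(\tau)=\frac12\|A_i\tau-b_i\|^2+\lambda\|\tau\|_1$ with $\lambda>0$, arbitrary matrices $A_i$, and boxes $X_i$ that have a common interior point. Assumption \ref{ass:convex} holds and $\mathcal X^*$ is bounded, so Theorem \ref{thm:main} applies. It still applies after adding rapidly growing terms such as $\sum_l\exp((\tau^l)^4)$, and the constants $\rho_0$ and $C$ in Theorem \ref{thm:rate} do not change.

Finally, the nonsmooth part cannot be arbitrary when $m\ge2$. We adapt a counterexample for sign descent from \cite{karimireddy}. Let all agents have the cost $|\tau^1+\tau^2|+2|\tau^1-\tau^2|$ on $\R^2$ and a common initial state with $\tau^1+\tau^2>0$. In this half-plane, one of $(3,-1)$ and $(-1,3)$ is always a subgradient, and $\sigma$ maps these vectors to $\pm(1,-1)$. If all agents make the same such choice, then $\tau^1+\tau^2$ stays constant and the solution $0$ is not approached.

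\section{Conclusion}\label{sec:con}

We have determined how much coordination the normalized primal-dual $\e$-subgradient method needs. If the agents exchange residual norms at all, the max-consensus has to run over the full diameter of the graph, and omitting it can also fail. If they normalize each scalar entry separately, no exchange is needed, and the method converges globally for all scalar convex problems and for composite problems with box constraints and a bounded solution set. Two questions remain open here. One is to characterize the graphs on which \eqref{alg:max} fails for $D=1$. The other is whether the oscillations of Theorem \ref{thm:neg} can occur when each subgradient is a fixed function of the query point.

\end{document}
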